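# Meta-Mediation Analysis When Only Significant Studies Report an Indirect Effect: Minimax Rates and an Efficiency Bound for Two-Sided Normal Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Primary studies often estimate an indirect effect only after a test of the total effect, or of a component path, is significant. We determine how accurately the mean indirect effect can then be estimated from $K$ independent studies, with no parametric model for between-study heterogeneity. We consider $d$ two-sided tests with known thresholds $c=(c_1,\dots,c_d)$, whose statistics are normal and independent within each study. The indirect effect estimates are assumed unbiased, with a fourth moment bound and an at most quadratic within-study regression on these statistics. The minimax mean squared error is then of exact order
$$\frac{\exp\{2|c|\sqrt{\log K}\}}{K(\log K)^{(d+1)/4}},$$
where $|c|$ is the Euclidean norm. Root-$K$ estimation is thus impossible, but the loss is smaller than any power of $K$. Studies that report only their test statistics do not improve this order. For a single test we also find the exact local minimax constant, which is a geometric mean taken over the significant values of the statistic. One data-adaptive estimator attains this bound throughout the model and, barring degeneracy, gives asymptotically exact Wald intervals.

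**Keywords:** Mediation analysis, Meta-analysis, Selective reporting, Positivity violation, Efficiency bound.

## 1 Introduction

Meta-mediation analysis synthesizes evidence on how much of the effect of an exposure $A$ on an outcome $Y$ passes through a mediator $M$. The available evidence is filtered in a particular way. The causal steps procedure [1] and the joint significance test [2] ask investigators to establish certain associations before they quantify an indirect effect. Studies that fail these tests tend to publish only part of the pathway. Selective reporting is accordingly a recognized obstacle to reviews of mediation studies [3].

Beclin, Courrèges-Vartanian, Lefebvre and Vo [4] recently gave meta-mediation analysis a causal interpretation by standardizing study-specific effects to a target population. Their method also accepts studies that examine only the exposure–mediator relationship, and selective reporting is one of their reasons for including them. This raises two questions. Can partial studies repair the selection? And what is the best precision that any correction can achieve?

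Standard semiparametric theory answers neither question. The unreported indirect effects are missing at random given the test statistics, but their probability of being observed is exactly zero on the nonsignificant region. Inverse probability weights therefore do not exist.

In this paper we answer both questions for two-sided tests with known thresholds and independent normal statistics, under Assumptions 1–4 below. The mediator and outcome mechanisms may vary and covary arbitrarily across studies, subject to a moment bound. We construct explicit signed weights that replace inverse probability weights, and prove that they attain the minimax rate for any number of tests (Theorem 1). The same rate is attainable without the partial studies. For one test we derive an exact efficiency bound at this nonstandard rate, together with an estimator that attains it (Theorem 2) and confidence intervals (Theorem 3). All proofs are in the appendices.

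## 2 Selective reporting of natural indirect effects

Consider studies $k=1,\dots,K$. Let $\Xi_k$ collect the unobserved characteristics of study $k$, including its mediator and outcome mechanisms and its precision. Let $Z_k\in\mathbb R^d$ be its preliminary test statistics, and let $X_k$ be the indirect effect estimate it would report if it carried out a mediation analysis. The triples $(\Xi_k,Z_k,X_k)$ are independent and identically distributed. Fix known thresholds $c_j>0$ and put
$$\mathcal S=\{z:\ |z_j|>c_j\text{ for }j=1,\dots,d\}.$$

**Assumption 1 (Reporting rule).** The reviewer observes $Z_k$ for every study, and observes $X_k$ if and only if $Z_k\in\mathcal S$.

Testing the total effect or the exposure–mediator path corresponds to $d=1$. Joint significance corresponds to $d=2$.

### 2.1 Pre-existing methods

Parameter-based meta-analytic structural equation modeling [5] averages the reported $X_k$ and so inherits the selection.

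The summary of [4] crosses outcome mechanisms from the complete studies with mediator mechanisms from all studies. It describes the studies at hand and is not designed as a selection correction. In a linear model with path coefficients $\alpha$ and $\beta$ and a test of $\alpha$, its uniformly weighted version converges to $\mathbb E(\alpha)\,\mathbb E(\beta\mid Z\in\mathcal S)$. Suppose that $(\alpha,\beta)$ equals $(1,-4)$ or $(4,1)$ with equal probability, standard errors are one, and $c=1.96$. This limit is then about $0.65$. It would be $-3.75$ without selection, and the mean indirect effect is $0$.

Selection models [6] and multivariate random-effects models [7] correct for selective reporting by parametric extrapolation. Andrews and Kasy [8] obtain nonparametric identification under publication bias from replications, or from independence between effects and standard errors. Vu and Faridani [9] estimate replication probabilities by combining series deconvolution with inverse weighting by a fitted selection function.

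The closest idea is that of Eckles, Ignatiadis, Wager and Wu [10]. In regression discontinuity designs, they use known noise in the running variable to balance latent variables across a threshold, with numerically optimized weights and bias-aware intervals. Identification below rests on the same principle. To our knowledge, the exact rate and constant have not previously been obtained.

Our analytic tools are classical: Carleman's continuation formula [11], Szegő's extremal problem [12] and Smolyak's tensor construction [13]. The factor $e^{2c\omega}$ below also governs the concentration of band-limited functions [14]. Variance-dominated efficiency bounds for analytic classes appear in [15].

### 2.2 Estimand and assumptions

Let $\zeta(\Xi_k)$ be the natural indirect effect of study $k$, standardized to a fixed target population. This is $\zeta_{k,k}$ in [4], and it has a causal meaning under the identification conditions given there. Our estimand is its mean over all studies, reported or not:
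$$\zeta=\mathbb E\{\zeta(\Xi)\}.$$

**Assumption 2 (Normal statistics).** $Z\mid\Xi\sim N(\mu,I_d)$ for some $\mu=\mu(\Xi)$.

**Assumption 3 (Unbiased estimates).** $\mathbb E(X\mid\Xi)=\zeta(\Xi)$, and $\mathbb E(X\mid Z,\Xi)$ is a polynomial of degree at most two in $Z$, with unknown coefficients depending on $\Xi$.

**Assumption 4 (Moments).** $\mathbb E(X^4\mid Z,\Xi)\le\Lambda^4(1+|Z-\mu|)^8$ for some $\Lambda=\Lambda(\Xi)$ with $\mathbb E\Lambda^4\le L^4$.

Let $\mathcal P(L)$ be the set of laws of $(Z,X)$ that arise under Assumptions 2–4. Note that $\zeta=\mathbb EX$.

Assumption 3 holds if $X$ is unbiased and $(Z,X)$ is jointly normal within studies, with any unknown correlation. This is the usual meta-analytic approximation for one-step and targeted estimators. It also holds exactly for the non-normal product $X=\hat\alpha\hat\beta$ of independent normal coefficients, when $Z$ consists of one or both standardized coefficients. Effects and standard errors may be dependent.

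### 2.3 Identification by signed weights

First let $d=1$. Write each significant value as $z=c\sec\theta$ with $\theta\in(0,\pi)$, and set
$$r(z)=c\tan\theta=\operatorname{sgn}(z)\sqrt{z^2-c^2},\qquad s(x)=\sqrt{c^2-x^2},\qquad \lambda(x)=\frac{x}{c+s(x)}.$$
For a real polynomial $q(\lambda)=\sum_{l\ge1}q_l\lambda^l$, let $a(\theta)=\sum q_l\cos l\theta$ and $\tilde a(\theta)=\sum q_l\sin l\theta$. For $\omega>0$, define $w_{\omega,q}(z)=0$ when $|z|\le c$, and otherwise
$$w_{\omega,q}(z)=1+\frac{e^{a(\theta)}}{\pi}\sin\{\omega r(z)+\tilde a(\theta)\}\int_{-c}^{c}\frac{e^{\omega s(x)-q(\lambda(x))}}{z-x}\,dx. \tag{1}$$
The frequency $\omega$ controls the bias. The polynomial $q$ redistributes the variance.

For general $d$, let $w^{(j)}_n$ be the weight (1) with $c=c_j$, $\omega=n\ge1$ and $q=0$. Put $w^{(j)}_0=0$, and define
$$w_\omega(z)=\sum_{n\in\{0,1,\dots\}^d,\ |n|<\omega}\ \prod_{j=1}^d\bigl\{w^{(j)}_{n_j+1}(z_j)-w^{(j)}_{n_j}(z_j)\bigr\}. \tag{2}$$
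This weight vanishes outside $\mathcal S$.

**Proposition 1.** *Let $D_\omega=\omega^{-(d+1)/4}e^{|c|\omega}$. There is $C=C(d,c)$ such that, for all $P\in\mathcal P(L)$ and $\omega\ge1$,*
$$|\mathbb E\{w_\omega(Z)X\}-\zeta|\le CLD_\omega\,\omega^{d+2}e^{-\omega^2/2},\qquad \mathbb E\{w_\omega(Z)^2X^2\}\le CL^2D_\omega^2.$$
*In particular, $\zeta=\lim_{\omega\to\infty}\mathbb E\{w_\omega(Z)X\}$ is identified under Assumption 1.*

### 2.4 Weighting estimation strategies

Let $\omega_K=\sqrt{\log K}+(\log K)^{-1/4}$, and let $K_s$ be the number of significant studies. Define
$$\hat\zeta^{\rm W}=\frac1K\sum_kw_{\omega_K}(Z_k)X_k,\qquad \hat\zeta^{\rm R}=\frac{\sum_kw_{\omega_{K_s}}(Z_k)X_k}{\sum_kw_{\omega_{K_s}}(Z_k)}.$$
The ratio estimator $\hat\zeta^{\rm R}$ uses nothing about the nonsignificant studies, not even their number.

### 2.5 Data-adaptive estimation strategies

Let $d=1$ and $\omega=\omega_K$. To reduce the variance, we tune $q$ and subtract a working regression $b(z)$ of $X$ on $Z$. Subtracting it directly would introduce bias, so we first remove the low frequencies of the correction.

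Let $\Pi_\omega$ denote convolution with $\sin(\omega z)/(\pi z)$, which is the orthogonal projection onto frequencies in $[-\omega,\omega]$. With $u=(w_{\omega,q}-1)1_{\mathcal S}$, put
$$\psi_{q,b}=w_{\omega,q}(Z)X-u(Z)b(Z)+\Pi_\omega(ub)(Z). \tag{3}$$
The partial studies contribute through the last term.

Fix an enumeration $(q^{(i)},b^{(i)})_{i\ge1}$, starting with $(0,0)$, of all pairs in which $q$ has rational coefficients and $b$ is a step function with finitely many rational jump points and rational values.

> **Algorithm 1 (Data-adaptive estimator).**
> 1. Call the $i$th pair *admissible* if $i\le\log K$, $\sum_l l|q_l|\le\log\log K$ and $\|b\|_\infty\le\log K$.
> 2. Choose the admissible pair that minimizes the average of $\psi_{q,b}^2$ over the first $K_0=\lceil\sqrt K\rceil$ studies.
> 3. Return the mean $\hat\zeta^{\rm DA}$ of the chosen $\psi_{q,b}$ over the other $K-K_0$ studies, and the usual standard error $\widehat{\rm se}$ of that mean.

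## 3 Optimal precision of the summary indirect effect

### 3.1 The minimax rate

Define
$$\rho_K^2=\frac{\exp\{2|c|\sqrt{\log K}\}}{K(\log K)^{(d+1)/4}}.$$
Let $\mathcal N(P_0,\epsilon)$ be the set of laws in $\mathcal P(L)$ within total variation distance $\epsilon$ of $P_0$. The local minimax risk is
$$\mathcal R_K(P_0,\epsilon)=\inf_{\hat\zeta}\ \sup_{P\in\mathcal N(P_0,\epsilon)}\mathbb E_P\{\hat\zeta-\zeta(P)\}^2,$$
where the infimum is over all estimators based on the data of Assumption 1. Taking $\epsilon=1$ gives the global minimax risk.

**Theorem 1.** *Fix $d\ge1$ and $c$, and suppose Assumptions 1–4 hold.*

1. *For $K\ge3$, $\ \sup_{P\in\mathcal P(L)}\mathbb E_P(\hat\zeta^{\rm W}-\zeta)^2\le C(d,c)L^2\rho_K^2$.*
2. *For every $L'<L$, $P_0\in\mathcal P(L')$ and $\epsilon>0$, $\ \liminf_K\mathcal R_K(P_0,\epsilon)/\rho_K^2>0$.*
3. *At every $P\in\mathcal P(L)$, $\ \hat\zeta^{\rm R}-\zeta=O_P(\rho_K)$.*

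The lower bound gives the reviewer every test statistic of every study, whereas part 3 uses the significant studies alone. Partial studies are therefore not needed to attain the optimal rate, and they cannot restore the root-$K$ rate.

Thresholds combine through their Euclidean norm. Requiring joint significance at the 5% level replaces $1.96$ by $2.77$ in the exponent.

The exponential factor persists in the classical linear mediation model.

**Proposition 2.** *Let $\hat\alpha,\hat\beta$ be independent unit-variance normal estimates of study-specific coefficients $(\alpha,\beta)$, and let $\zeta=\mathbb E(\alpha\beta)$. Take $Z=\hat\alpha$ for $d=1$, or $Z=(\hat\alpha,\hat\beta)$ for $d=2$. Suppose significant studies report both estimates and the others report only $\hat\alpha$. Consider all laws with $\mathbb E\{(1+|\alpha|)^4(1+|\beta|)^4\}\le L_0$, where $L_0$ is a sufficiently large constant. For large $K$, the minimax mean squared error lies between positive multiples of $\rho_K^2(\log K)^{-d}$ and $\rho_K^2$.*

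**Remark 3.1 (Other reporting rules).** Our estimators discard $X_k$ when $Z_k\notin\mathcal S$. They therefore remain valid if some nonsignificant studies report it, by any mechanism.

Two-sidedness is essential. If reporting requires $Z>c$, the laws with $\mu\equiv-n$ and $X\equiv\pm L$ become indistinguishable as $n\to\infty$. No estimator is then uniformly consistent.

**Remark 3.2 (Correlated tests).** Suppose $Z\mid\Xi$ is normal with an unknown correlation matrix whose eigenvalues are at least a known $\kappa>0$. Lemma A.1, and hence Proposition 1, then holds with $e^{-\kappa\omega^2/2}$ in place of $e^{-\omega^2/2}$ and constants depending on $\kappa$. The choice $\omega=\omega_K/\sqrt\kappa$ still gives mean squared error $K^{-1+o(1)}$. We do not claim that the resulting bound is sharp.

### 3.2 The efficiency bound for a single test

Let $d=1$. Write $f$ for the density of $Z$ across all studies, and $v(z)=\operatorname{Var}(X\mid Z=z)$. Define
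$$\mathcal V(P)=\frac12\exp\left\{\frac c\pi\int_{|z|>c}\frac{\log\{f(z)v(z)\}}{|z|\sqrt{z^2-c^2}}\,dz\right\}\in[0,\infty).$$
This is half the geometric mean of $fv$ at $z=c\sec\theta$, with $\theta$ uniform on $(0,\pi)$.

**Theorem 2.** *Let $d=1$ and suppose Assumptions 1–4 hold. Let $L'<L$ and $P_0\in\mathcal P(L')$. For every $\epsilon>0$,*
$$\liminf_{K\to\infty}\frac{\mathcal R_K(P_0,\epsilon)}{\rho_K^2}\ge\mathcal V(P_0).$$
*The estimator of Algorithm 1, which depends on neither $P_0$ nor $L$, attains this bound:*
$$\lim_{\epsilon\downarrow0}\ \limsup_{K\to\infty}\ \sup_{P\in\mathcal N(P_0,\epsilon)}\frac{\mathbb E_P\{\hat\zeta^{\rm DA}-\zeta(P)\}^2}{\rho_K^2}=\mathcal V(P_0).$$

Thus $\mathcal V$ plays the role that the variance of the efficient influence function plays in regular problems. No smoothness of the between-study distribution is required.

The bound is positive, for example, when $v$ is bounded away from zero and $\mu$ has a Student $t$ distribution. It is zero when $\mu$ is normal or bounded. In that case the risk on each fixed neighborhood is still of order $\rho_K^2$, by Theorem 1, but its constant tends to zero as the neighborhood shrinks.

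**Theorem 3.** *Let $d=1$, suppose Assumptions 1–4 hold, and fix $P\in\mathcal P(L)$. Suppose $v>0$ on a subset of $\mathcal S$ of positive Lebesgue measure. Then*
$$\frac{\hat\zeta^{\rm DA}-\zeta}{\widehat{\rm se}}\xrightarrow{D}N(0,1),\qquad \widehat{\rm se}^{\,2}\le\{\mathcal V(P)+o_P(1)\}\rho_K^2.$$

## 4 Conclusion

Under two-sided reporting rules with independent normal statistics, the mean indirect effect can be recovered without a model for heterogeneity. Selection multiplies the minimax mean squared error by a factor of order $K\rho_K^2$, whether or not partial studies are included. This factor grows more slowly than any power of $K$, but it is not small. For one test at the 5% level and $K=100$ it is about $2{,}100$, before multiplication by $\mathcal V$. Obtaining the missing mediation analyses would restore the root-$K$ rate, which collecting further partial reports cannot do.

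The sharp results are asymptotic, and we have not assessed the estimators numerically. We assume exactly normal statistics that investigators have not manipulated. The exact constant for several tests and the exact rate for correlated tests remain open.

## References

1. Baron RM, Kenny DA (1986). The moderator–mediator variable distinction in social psychological research. *J. Pers. Soc. Psychol.* 51.
2. MacKinnon DP, Lockwood CM, Hoffman JM, West SG, Sheets V (2002). A comparison of methods to test mediation and other intervening variable effects. *Psychol. Methods* 7.
3. Vo T-T, Vansteelandt S (2022). Challenges in systematic reviews and meta-analyses of mediation analyses. *Am. J. Epidemiol.* 191.
4. Beclin M-F, Courrèges-Vartanian A, Lefebvre G, Vo T-T (2026). Causally interpretable meta-mediation analysis with missing at random mediator and outcome data. arXiv:2607.25822.
5. Cheung MW-L, Cheung SF (2016). Random-effects models for meta-analytic structural equation modeling. *Res. Synth. Methods* 7.
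6. Hedges LV (1984). Estimation of effect size under nonrandom sampling. *J. Educ. Stat.* 9.
7. Kirkham JJ, Riley RD, Williamson PR (2012). A multivariate meta-analysis approach for reducing the impact of outcome reporting bias in systematic reviews. *Stat. Med.* 31.
8. Andrews I, Kasy M (2019). Identification of and correction for publication bias. *Am. Econ. Rev.* 109.
9. Vu P, Faridani S (2026). How replicable are statistically significant findings? arXiv:2608.23257.
10. Eckles D, Ignatiadis N, Wager S, Wu H (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika* 112.
11. Aizenberg L (1993). *Carleman's Formulas in Complex Analysis.* Kluwer.
12. Grenander U, Szegő G (1958). *Toeplitz Forms and Their Applications.* University of California Press.
13. Smolyak SA (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.
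14. Slepian D (1965). Some asymptotic expansions for prolate spheroidal wave functions. *J. Math. and Phys.* 44.
15. Golubev GK, Levit BY (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* 5.
16. Koosis P (1998). *Introduction to $H_p$ Spaces*, 2nd ed. Cambridge University Press.
17. Gill RD, Levit BY (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

## Appendix A. Identification and the weighting estimators

Constants $C$, and those implicit in $\gtrsim$ and $\asymp$, never depend on $K$ or $\omega$. Norms are with respect to Lebesgue measure unless stated otherwise, and $\phi$ is the standard normal density. A function in $L^2$ is *$\omega$-high-pass* if its Fourier transform vanishes almost everywhere on $\{|t|<\omega\}$.

For a scalar threshold $c$, the functions $s$ and $\lambda$ extend holomorphically to $\mathbb C\setminus\{x\in\mathbb R:|x|\ge c\}$. Writing $z=c\sin\xi$ with $|\operatorname{Re}\xi|<\pi/2$ gives $s=c\cos\xi$ and $\lambda=\tan(\xi/2)$. Hence
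$$|\lambda|<1,\qquad 0<\operatorname{Re}s\le\sqrt{c^2+(\operatorname{Im}z)^2},\qquad |s+iz|\le c\ \text{ if }\operatorname{Im}z>0. \tag{4}$$
At $z=c\sec\theta$, the boundary values from above are $s=-ir$ and $\lambda=e^{i\theta}$. Laplace's method gives
$$\int_{-c}^ce^{\omega s(x)}dx\sim N_\omega:=e^{c\omega}\sqrt{2\pi c/\omega}, \tag{5}$$
and the normalized integrand concentrates at $x=0$.

**Lemma A.1.** *Let $I\subseteq\{1,\dots,d\}$ be nonempty and let $U$ be a function of $z_I$. Then $\mathbb E|U(Z_I)X|^p\le CL^p\|U\|_p^p$ for $p=2,4$. If $U$ is $\omega$-high-pass and $\omega\ge1$, then*
$$|\mathbb E\{U(Z_I)X\}|\le CL\|U\|_2\,\omega^{d+2}e^{-\omega^2/2}.$$
*The same bounds hold with $X$ and $L$ replaced by $1$.*

*Proof.* The function $(1+|z|)^8\phi(z)$ on $\mathbb R^d$ has bounded marginals. By Assumption 4, the density of $Z_I$ times $\mathbb E(|X|^p\mid Z_I)$ is therefore at most $CL^p$. This gives the first claim.

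Expand $\mathbb E(X\mid Z,\Xi)$ in Hermite polynomials of $Z-\mu$. The coefficients are bounded by $C\Lambda$, and $\mathbb E\{He_n(Z-\mu)e^{it\cdot(Z-\mu)}\}=(it)^ne^{-|t|^2/2}$. Thus
$$|\mathbb E(Xe^{it\cdot Z})|\le CL(1+|t|^2)e^{-|t|^2/2}.$$
Restrict $t$ to the coordinates in $I$, and apply Plancherel's theorem and the Cauchy–Schwarz inequality on $\{|t|\ge\omega\}$. Finally, $X\equiv1$ satisfies Assumptions 3 and 4 with $L=1$. ∎

**Lemma A.2.** *The function $w_{\omega,q}-1$ is $\omega$-high-pass.*

*Proof.* On the upper half-plane, define
$$F(z)=e^{q(\lambda(z))-\omega s(z)},\qquad \Gamma(z)=\frac1\pi\int_{-c}^c\frac{dx}{F(x)(z-x)}.$$
As the Cauchy transform of an $L^2$ function, $\Gamma$ lies in the Hardy space $H^2$. By (4), $e^{-i\omega z}F$ is bounded, so $e^{-i\omega z}F\Gamma\in H^2$. Boundary values of $H^2$ functions have spectrum in $[0,\infty)$, by the Paley–Wiener theorem [16]. Hence $F\Gamma$ has spectrum in $[\omega,\infty)$, and $\operatorname{Im}(F\Gamma)$ is $\omega$-high-pass.

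On $(-c,c)$, $F$ is real and $\operatorname{Im}\Gamma=-1/F$, so $\operatorname{Im}(F\Gamma)=-1$. On $\mathcal S$, $\Gamma$ is real and $\operatorname{Im}F=e^a\sin(\omega r+\tilde a)$. Therefore $\operatorname{Im}(F\Gamma)=w_{\omega,q}-1$. ∎

**Proof of Proposition 1.**

*Step 1: decomposition.* Put $u_{j,n}=w^{(j)}_n-1$ for $n\ge1$, $u_{j,0}=0$, and $e_{j,n}=u_{j,n+1}-u_{j,n}$. By Lemma A.2, $e_{j,n}$ is $n$-high-pass. The $j$th factor in (2) equals $1\{n_j=0\}+e_{j,n_j}$, so
$$w_\omega=1+\sum_{I\ne\emptyset}U_I,\qquad U_I(z_I)=\sum_{n\in\{0,1,\dots\}^I,\ |n|<\omega}\ \prod_{j\in I}e_{j,n_j}(z_j).$$
A product with $|n|\ge\omega$ has zero Fourier transform on $\{|t|<\omega\}$. On that ball we may thus extend the sum to the box $\{0,\dots,m-1\}^I$, for an integer $m\ge\omega$. The extended sum telescopes to $\prod_{j\in I}u_{j,m}$, whose transform also vanishes there. So $U_I$ is $\omega$-high-pass. By Lemma A.1, it remains to prove $\|U_I\|_2\le CD_\omega$.

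*Step 2: reduction to the significant region.* If $|z_j|\le c_j$, then $e_{j,n}(z_j)=-1\{n=0\}$ and so $U_I=-U_{I\setminus\{j\}}$, with $U_\emptyset=1$. It therefore suffices to bound each $U_I$ where all its coordinates are significant. We treat $I=\{1,\dots,d\}$. The same argument gives a smaller order for proper subsets, because $|c_I|<|c|$.

Write $r(z)=(r_j(z_j))_j$ and $s(x)=(s_j(x_j))_j$. By (1), on $\mathcal S$,
$$U_I(z)=\pi^{-d}\int_{\prod(-c_j,c_j)}\frac{Q_x(r(z))}{\prod_j(z_j-x_j)}\,dx,\qquad Q_x(r)=\sum_{|n|\le\omega+\sqrt d}m_ne^{n\cdot s(x)}\prod_j\sin(n_jr_j),$$
where the $n_j$ are positive integers and $|m_n|\le2^d$.

*Step 3: orthogonality.* In one dimension, for $Q$ of period $2\pi$ and $|x|<c$,
$$\int_{|z|>c}\frac{Q(r(z))^2}{(z-x)^2}\,dz\le C(c-|x|)^{-3/2}\int_0^{2\pi}Q^2. \tag{6}$$
Indeed, $dz=|r/z|\,dr$. The factor $|r/z|(z-x)^{-2}$ is at most $C|r|(r^2+c-|x|)^{-2}\le C(c-|x|)^{-3/2}$ for $|r|\le2\pi$, and at most $Cr^{-2}$ otherwise. Summing over periods gives (6).

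Apply Minkowski's inequality, then (6) in each coordinate, then orthogonality of the sines. This yields
$$\|U_I\|_{L^2(\mathcal S)}\le C\int\prod_j(c_j-|x_j|)^{-3/4}\Bigl(\sum_{|n|\le\omega+\sqrt d}e^{2n\cdot s(x)}\Bigr)^{1/2}dx.$$
Here $|s(x)|=(|c|^2-|x|^2)^{1/2}\le|c|-|x|^2/(2|c|)$.

The inner sum is at most $C\omega^de^{2\omega|s(x)|}$. The region outside a fixed small ball around $x=0$ therefore contributes $o(D_\omega)$.

Inside that ball, compare the sum with the integral of $e^{2t\cdot s(x)}$ over $|t|\le\omega+2\sqrt d$. The cross-section at depth $y$ in direction $s(x)$ has volume at most $C(\omega y)^{(d-1)/2}$, so the sum is at most $C\omega^{(d-1)/2}e^{2\omega|s(x)|}$. Integrating over $x$ gives $C\omega^{(d-1)/4-d/2}e^{|c|\omega}=CD_\omega$. ∎

**Proof of Theorem 1, parts 1 and 3.** We have $D_{\omega_K}^2/K\asymp\rho_K^2$ and
$$e^{-\omega_K^2/2}\le K^{-1/2}e^{-(\log K)^{1/4}}. \tag{7}$$
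Part 1 follows from Proposition 1.

For part 3, let $p_s=P(Z\in\mathcal S)>0$. Given $K_s=n$, the significant studies are independent draws from $P(\cdot\mid Z\in\mathcal S)$. Apply Proposition 1 to $X$ and to $1$. Under this conditional law, $w_{\omega_n}(Z)(X-\zeta)$ has mean $O(\rho_n)$ and $w_{\omega_n}(Z)$ has mean $1/p_s+O(\rho_n)$. Both have second moment $O(n\rho_n^2)$. The error of the ratio is thus $O_P(\rho_n)$. Finally, $K_s/K\to p_s$, and $\rho_n\asymp\rho_K$ when $n\asymp K$. ∎

## Appendix B. Least favorable submodels

Let $g(\mu)\propto\prod_j(1+\mu_j^2)^{-3}$ be a probability density, and put $f_1=\phi*g$. Then $g/C\le f_1\le1$. For $\delta>0$, let
$$\chi_\delta(z)=\{\sin(\delta z/8)/(\delta z/8)\}^8.$$
We have $\chi_\delta(0)=1$, $0\le\chi_\delta\le1$ on $\mathbb R$, and $|\chi_\delta(z)|\le C(1+|z|)^{-8}e^{\delta|\operatorname{Im}z|}$ on $\mathbb C$.

**Lemma B.1.** *Let $H$ be an entire function of one variable that is real on $\mathbb R$ and satisfies $|H(\mu+iy)|\le C_1g(\mu)e^{\tau\sqrt{c^2+y^2}}$ for some $\tau\ge0$. Then $H=\phi*\gamma$ for a real function $\gamma$ with $|\gamma|\le C(c)\,C_1e^{\tau^2/2}g$.*

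*Proof.* Set $\gamma(\mu)=\int H(\mu+iy)\phi(y)\,dy$. Shifting contours gives $\hat\gamma(t)=e^{t^2/2}\hat H(t)$, so $\phi*\gamma=H$. With $\ell=\sqrt{c^2+y^2}$, we have $\tau\ell-y^2/2=\{\tau^2+c^2-(\ell-\tau)^2\}/2$. Since $|\ell-|y||\le c$, the integral of $e^{-(\ell-\tau)^2/2}$ over $y$ is bounded uniformly in $\tau$. ∎

Fix $P_0\in\mathcal P(L')$, with density $f_0$ of $Z$ and conditional variance $v_0$. Since $\mathcal R_K$ increases with $\epsilon$, we may assume $\epsilon\le1/2$ and $L'^4+3\epsilon\le L^4$. For $T\ge2$, let
$$v_T(z)=\min_b\int_{|x|\le T}(x-b)^2P_0(dx\mid z),$$
with minimizer $b_T(z)\in[-T,T]$. Then $v_T\uparrow v_0$. Define
$$\mathcal A_T=\{z\in\mathcal S:\ f_0\ge1/T,\ v_T\ge1/T,\ v_T\ge(1-\epsilon)v_0\},$$
$$J=\frac{1}{(1-\epsilon)^2f_0v_0}\ \text{ on }\mathcal A_T,\qquad J=\frac4{\epsilon f_1}\ \text{ elsewhere}.$$
For fixed $T$ and $\epsilon$, we have $J\le C/f_1$.

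**Lemma B.2.** *Fix $T$ and $\epsilon$. Let $H=\phi*\gamma$ depend on $K$, with $|\gamma|\le B_Kg$ and $B_K=o(\sqrt K)$. Then*
$$\mathcal R_K(P_0,\epsilon)\ge\frac{(\int H)^2}{K\{\int_{\mathcal S}H^2J+o(1)\}}.$$

*Proof.* Let $\nu^{\pm}$ be the uniform law on $\{-1,1\}$. Let $\nu^*_z$ be the law under $P_0(\cdot\mid z)$ of $X1\{|X|\le T\}$ times an independent random sign. The mixture $\nu_z=(1-T^{-4})\nu^\pm+T^{-4}\nu_z^*$ has mean zero and fourth moment at most $2$.

Define signed measures
$$\sigma_z(dx)=\begin{cases}v_T(z)^{-1}\{x-b_T(z)\}1\{|x|\le T\}\,P_0(dx\mid z),&z\in\mathcal A_T,\\ x\,\nu^\pm(dx),&z\notin\mathcal A_T.\end{cases}$$
They have total mass $0$ and first moment $1$, and $|\sigma_z|\le4T^6\nu_z$.

For $|t|\le t_0=\epsilon/(8T^6B_K)$, construct $P^{(t)}$ as follows. With probability $1-\epsilon$, draw a study from $P_0$. Otherwise draw
$$\mu\sim g,\qquad Z\sim N(\mu,I_d),\qquad X\sim\nu_Z+\frac{t\gamma(\mu)}{\epsilon g(\mu)}\sigma_Z.$$
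The last law lies between $\nu_Z/2$ and $3\nu_Z/2$. Its mean does not depend on $Z$, and its fourth moment is at most $3$. Hence $P^{(t)}\in\mathcal N(P_0,\epsilon)$, and
$$\zeta(P^{(t)})=(1-\epsilon)\zeta(P_0)+t\int H.$$

The law of $Z$ does not depend on $t$, so nonsignificant studies carry no information about $t$. On $\mathcal S$, the observed law is linear in $t$ with derivative $H(z)\sigma_z(dx)dz$. It dominates both $(1-\epsilon)f_0(z)P_0(dx\mid z)dz$ and $(\epsilon/4)f_1(z)\nu^\pm(dx)dz$. Using the first bound on $\mathcal A_T$ and the second elsewhere, the Fisher information satisfies $I(t)\le\int_{\mathcal S}H^2J$.

The van Trees inequality [17], with the cosine-squared prior on $[-t_0,t_0]$, bounds the Bayes risk below by
$$\frac{(d\zeta/dt)^2}{K\sup_tI(t)+\pi^2/t_0^2}.$$
Since $t_0^{-2}=o(K)$, the claim follows. ∎

**Proof of Theorem 1, part 2.** Take $T=2$ and $\omega=\sqrt{\log K}-\sqrt d-1$. Let
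$$\mathcal K=\{n\in\mathbb Z^d:\ |n|\le\omega,\ c\cdot n\ge|c|(\omega-3\sqrt d)\}.$$
Rounding maps the cap $\{|t|\le\omega-\sqrt d,\ c\cdot t\ge|c|(\omega-2\sqrt d)\}$ into $\mathcal K$, so $|\mathcal K|\gtrsim\omega^{(d-1)/2}$. Each point of $\mathcal K$ is within $O(\sqrt\omega)$ of $\omega c/|c|$, so its coordinates are positive and of order $\omega$. Put
$$H(z)=\sum_{n\in\mathcal K}\prod_j\chi_1(z_j)\cosh\{n_js_j(z_j)\}. \tag{8}$$
Each factor is entire, being even in $s_j$. By (4) and Lemma B.1 in each coordinate, Lemma B.2 applies with $B_K=C|\mathcal K|e^{(\omega+\sqrt d)^2/2}=o(\sqrt K)$.

On $\mathcal S$ we have $\cosh(n_js_j)=\cos(n_jr_j)$ and $J\prod_j\chi_1(z_j)^2\le C\prod_jz_j^{-2}$. Inequality (6) with $x=0$ and orthogonality of the cosines give $\int_{\mathcal S}H^2J\le C|\mathcal K|$. By (5), $\int H\gtrsim|\mathcal K|\omega^{-d/2}e^{|c|\omega}$. Therefore
$$\mathcal R_K(P_0,\epsilon)\gtrsim|\mathcal K|\,\omega^{-d}e^{2|c|\omega}/K\gtrsim\rho_K^2.\qquad∎$$

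**Proof of Proposition 2.** The upper bound is Theorem 1, part 1, with $X=\hat\alpha\hat\beta$. That estimator uses only $K$ and the significant studies.

For the lower bound, put $H^\circ=z_1\cdots z_dH$, with $H$ from (8). The decay of $\chi_1$ absorbs the extra factors. As before, $H^\circ=\phi*\gamma$ with $|\gamma|\le o(\sqrt K)g$, and $\int_{\mathcal S}(H^\circ)^2/f_1\le C|\mathcal K|$. Restrict $t$ so that $|t\gamma|\le g/2$.

For $d=2$, give $(\alpha,\beta)$ the density $g+t\gamma$. Since $H^\circ$ is odd in $z_2$, this integrates to one and the law of the partial reports does not depend on $t$. For $d=1$, take $\alpha\sim g$ and $\beta\in\{-1,1\}$ with conditional mean $t\gamma(\alpha)/g(\alpha)$. We also reveal $\beta$ for significant studies, which can only increase the information.

In both cases the moment bound holds for large $L_0$, and $I(t)\le2\int_{\mathcal S}(H^\circ)^2/f_1$. By Laplace's method,
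$$\frac{d\zeta}{dt}=\int(z_1\cdots z_d)^2H\gtrsim|\mathcal K|\omega^{-3d/2}e^{|c|\omega}.$$
The van Trees inequality gives a lower bound of order $\omega^{-2d}\rho_K^2$. ∎

## Appendix C. The efficiency bound

From now on $d=1$. For $\Psi\ge0$ on $(0,\pi)$, write $G(\Psi)=\exp(\pi^{-1}\int_0^\pi\log\Psi)$. We regard functions on $\mathcal S$ as functions of $\theta$, using $dz=c\sin\theta\sec^2\theta\,d\theta$. Then $\mathcal V=G(fv)/2$, and $G(\sin)=G(|\cos|)=1/2$. The following is a form of Szegő's theorem [12].

**Lemma C.1.** *For integrable $\Psi\ge0$, $\ \inf_q\pi^{-1}\int_0^\pi e^{2a}\Psi=G(\Psi)$. The same value can be approached by $\pi^{-1}\int_0^\pi|p(e^{i\theta})|^2\Psi$ with real polynomials $p$ satisfying $p(0)=1$.*

*Proof.* Since $a$ has mean zero, Jensen's inequality gives the lower bound.

Let $\Psi_\eta=\min(\Psi,1/\eta)+\eta$, and define a bounded mean-zero function $a$ by $e^{2a}=G(\Psi_\eta)/\Psi_\eta$. Then
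$$\frac1\pi\int e^{2a}\Psi\le G(\Psi+\eta)\Bigl(1+\frac\eta\pi\int\Psi\Bigr)\longrightarrow G(\Psi)\quad\text{as }\eta\downarrow0.$$
The Fejér means of $a$ are mean-zero cosine polynomials that converge to it boundedly almost everywhere. This proves the first claim. For the second, approximate $e^q$ uniformly on the unit circle by its Taylor polynomials. ∎

**Proof of the lower bound in Theorem 2.** We may assume $\mathcal V(P_0)>0$. Since $f_0v_0$ is bounded, $\log(f_0v_0)$ is then integrable in $\theta$. So are $\log f_1$ and $\log J$.

*Step 1: choice of a polynomial.* Fix $T$ and $\delta>0$. The function $\Psi=\chi_\delta^2J\,c\sin\theta\sec^2\theta$ is integrable, and $G(\Psi)\le2c\,G(J)$. By Lemma C.1, there is a real polynomial $p$ with $p(0)=1$ and
$$\int_{\mathcal S}|p(e^{i\theta})|^2\chi_\delta^2J\,dz\le2\pi c(1+\delta)G(J). \tag{9}$$

*Step 2: an entire perturbation.* Put $\omega=\sqrt{\log K}-2\delta$ and
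$$\tilde H=p(\lambda)e^{\omega s}+p(1/\lambda)e^{-\omega s}.$$
Crossing a cut exchanges $(s,\lambda)$ with $(-s,1/\lambda)$ and leaves $\tilde H$ unchanged. Hence $\tilde H$ extends holomorphically to $\mathbb C\setminus\{0\}$.

Let $R_\omega$ be its principal part at $0$, which comes from the second term alone. On $|z|=c/2$, $\operatorname{Re}s$ is bounded away from zero. Cauchy's estimates therefore show that the finitely many coefficients of $R_\omega$ tend to zero, so $R_\omega\to0$ uniformly on $|z|\ge c/2$.

The function $p(1/\lambda)e^{-\omega s}-R_\omega$ is uniformly bounded on $|z|\ge c/2$. By the maximum principle, it is also uniformly bounded on $|z|\le c/2$. Thus $H=\chi_\delta(\tilde H-R_\omega)$ is entire and real on $\mathbb R$, and (4) gives
$$|H(\mu+iy)|\le Cg(\mu)e^{(\omega+\delta)\sqrt{c^2+y^2}}.$$
By Lemma B.1, Lemma B.2 applies with $B_K=Ce^{(\omega+\delta)^2/2}=o(\sqrt K)$.

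*Step 3: evaluation.* On $(-c,c)$, $H=\chi_\delta\,p(\lambda)e^{\omega s}+O(1)$. On $\mathcal S$, uniformly,
$$H=\chi_\delta\bigl[2\operatorname{Re}\{p(e^{i\theta})e^{-i\omega r}\}+o(1)\bigr].$$
Hence $\int H\sim N_\omega$ by (5). The Riemann–Lebesgue lemma in the variable $r$, together with (9), gives
$$\int_{\mathcal S}H^2J\longrightarrow2\int_{\mathcal S}|p|^2\chi_\delta^2J\le4\pi c(1+\delta)G(J).$$
Since $N_\omega^2/K\sim2\pi c\,e^{-4c\delta}\rho_K^2$, Lemma B.2 yields
$$\liminf_K\frac{\mathcal R_K(P_0,\epsilon)}{\rho_K^2}\ge\frac{e^{-4c\delta}}{2(1+\delta)G(J)}.$$

Let $\delta\downarrow0$ and then $T\to\infty$. The sets $\mathcal A_T$ increase to $\mathcal S$ up to a null set, so dominated convergence gives $1/G(J)\to(1-\epsilon)^2G(f_0v_0)$. The lower limit is thus at least $(1-\epsilon)^2\mathcal V(P_0)$. Monotonicity of $\mathcal R_K$ in $\epsilon$ removes the factor $(1-\epsilon)^2$. ∎

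## Appendix D. Efficiency of the data-adaptive estimator

Write $\omega=\omega_K$ and $N=N_\omega$, so that $N^2/K\sim2\pi c\,\rho_K^2$.

**Proof of attainment in Theorem 2.**

*Step 1: bounds for all admissible pairs.* For $p=2,4$ and $|x|<c$,
$$\|(\cdot-x)^{-1}\|_{L^p(\mathcal S)}\le C(c-|x|)^{-1+1/p}, \tag{10}$$
and the right side is integrable in $x$. Admissible polynomials satisfy $|e^{\pm q}|\le\log K$ on the closed unit disc. Minkowski's inequality and (5) therefore give $\|u\|_p\le CN(\log K)^2$.

Both $w_{\omega,q}-1$ and $ub-\Pi_\omega(ub)$ are $\omega$-high-pass. Also, $\|\Pi_\omega U\|_4^4\le\omega\|U\|_2^4$ for any $U\in L^2$. By Lemma A.1 and (7), uniformly over $\mathcal P(L)$ and admissible pairs, for large $K$,
$$|\mathbb E\psi_{q,b}-\zeta|\le NK^{-1/2}(\log K)^Ce^{-(\log K)^{1/4}},\qquad\mathbb E\psi_{q,b}^4\le N^4(\log K)^C. \tag{11}$$

There are at most $\log K$ admissible pairs. The largest error among their empirical second moments on the first $K_0$ studies thus has expectation at most $N^2(\log K)^CK_0^{-1/2}=o(N^2)$. The true second moment of the selected pair exceeds that of any admissible pair by at most twice this error. Every fixed pair is eventually admissible, so for each fixed $(q,b)$, uniformly over $\mathcal P(L)$,
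$$\mathbb E_P(\hat\zeta^{\rm DA}-\zeta)^2\le\frac{\mathbb E_P\psi_{q,b}^2+o(N^2)}{K-K_0}. \tag{12}$$

*Step 2: a fixed pair.* The function $N^{-1}e^{\omega s(x)-q(\lambda(x))}$ has mass tending to one, and tends to zero uniformly away from $x=0$. By (10) and Minkowski's inequality,
$$\|u/N-u^*\|_2\to0,\qquad u^*(z)=\frac{e^{a}\sin(\omega r+\tilde a)}{\pi z}1_{\mathcal S}(z).$$

We claim that $\|\Pi_\omega(ub)\|_2=o(N)$. We have $u^*b=\operatorname{Im}(\xi e^{i\omega r})$ for a fixed $\xi\in L^2(\mathcal S)$. Since $\Pi_\omega$ is a contraction, it suffices to treat $\xi\in C_c^\infty(\mathcal S)$. On the support of such a function, $r'=z/r\ge1+\eta$ for some $\eta>0$. For $|t|\le\omega$, the phase $\omega r(z)-tz$ then has derivative at least $\eta\omega$. Integration by parts bounds the Fourier transform at $t$ by $C/\omega$. The projection thus has squared norm $O(1/\omega)$, which proves the claim.

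Now $\psi_{q,b}=1_{\mathcal S}X+u(X-b)+\Pi_\omega(ub)$. By Lemma A.1, $\psi_{q,b}/N-u^*(X-b)\to0$ in $L^2(P)$, uniformly over $\mathcal P(L)$.

The function $u^*$ is uniformly bounded. By the Cauchy–Schwarz inequality and the fourth moment bound, replacing $P\in\mathcal N(P_0,\epsilon)$ by $P_0$ changes $\mathbb E\{u^{*2}(X-b)^2\}$ by at most $C_{q,b}\sqrt\epsilon$.

Let $W_b(z)=f_0(z)\,\mathbb E_{P_0}[\{X-b(z)\}^2\mid Z=z]$. By the Riemann–Lebesgue lemma,
$$\mathbb E_{P_0}\{u^{*2}(X-b)^2\}\longrightarrow\frac1{2\pi^2}\int_{\mathcal S}\frac{e^{2a}W_b}{z^2}\,dz=\frac1{2\pi^2c}\int_0^\pi e^{2a}W_b\sin\theta\,d\theta.$$

*Step 3: optimization.* By (12), the double limit in Theorem 2 is at most $\pi^{-1}\int_0^\pi e^{2a}W_b\sin\theta\,d\theta$ for every listed pair. The listed step functions are dense in $L^2(f_0\,dz)$, so the infimum over $b$ replaces $W_b$ by $f_0v_0$. By Lemma C.1, the infimum over $q$ is then $G(f_0v_0\sin)=\mathcal V(P_0)$. Appendix C gives the reverse inequality. ∎

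**Proof of Theorem 3.** Choose a compact set $\mathcal A\subset\mathcal S$ of positive measure on which $fv$ is bounded away from zero. By (1) and (5), for all admissible pairs,
$$|u|\gtrsim N(\log K)^{-2}|\sin(\omega r+\tilde a)|\quad\text{on }\mathcal A.$$

Moreover, $\int_{\mathcal A}\cos(2\omega r+2\tilde a)\,dz\to0$ uniformly over these pairs. To see this, approximate $1_{\mathcal A}$ in $L^1$ by a function in $C_c^\infty(\mathcal S)$ and integrate by parts against $e^{2i\omega r}$, using $|d\tilde a/d\theta|\le\log\log K=o(\omega)$. Hence
$$\operatorname{Var}(\psi_{q,b})\ge\int_{\mathcal A}(1+u)^2fv\gtrsim N^2(\log K)^{-4}.$$

Condition on the first $K_0$ studies. By (11), the bias is negligible relative to the standard deviation of $\hat\zeta^{\rm DA}$, and the kurtosis of the summands is at most $(\log K)^C$. Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives ratio consistency of the sample variance. Both hold uniformly in the selected pair. This proves the first claim.

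By Steps 1 and 2, the second moment of the selected pair is at most that of any fixed pair plus $o_P(N^2)$. Optimizing as in Step 3 gives the bound on $\widehat{\rm se}^{\,2}$. ∎
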